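# A Variable-Penalty Prediction-Correction Method with Dimension-Free Complexity for Monotone Variational Inequalities of Fermat-Weber Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities whose operator has two parts. One is an arbitrary maximal monotone operator $g$, and the other is the subdifferential of a weighted sum of $l$ Euclidean distances involving $p$ facilities in $\mathcal R^n$. We combine the alternating directions subproblems, with one self-adaptive scalar penalty per distance, with an ellipsoidal correction step. If a solution exists within a given radius and the subproblems are solved exactly, the method reduces the scaled residuals to $\varepsilon$ in $O(p^6\log(2p/\varepsilon))$ iterations. The constant is large but absolute. In particular, it is independent of $n$, $l$, $g$ and the position of the data. No strong monotonicity, Lipschitz continuity or non-degeneracy is assumed. For one facility, the order $\log(1/\varepsilon)$ is optimal among deterministic methods that access $g$ through the same subproblems. As an application, the Fermat-Weber problem over any closed convex set is solved to relative accuracy $\varepsilon$ with $O(\log(2/\varepsilon))$ Euclidean projections.

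*Key words:* Monotone variational inequalities, Alternating directions method, Variable penalty, Fermat-Weber problem, Ellipsoid method.

## 1. Introduction

Let $y=(y_1,\dots,y_p)\in\mathcal R^{pn}$ collect the positions of $p$ facilities in $\mathcal R^n$. A *variational inequality of Fermat-Weber type* asks for a point $y^*$ such that

$$0\in g(y^*)+\partial F(y^*),\qquad F(y)=\sum_{i=1}^l a_i\|B_iy-b_i\|,\qquad B_iy=\sum_{j=1}^p c_{ij}y_j. \tag{1}$$

Here $g$ is a maximal monotone, possibly set-valued, operator on $\mathcal R^{pn}$. The weights $a_i>0$ are scaled so that $\sum_i a_i=1$, the points $b_i$ lie in $\mathcal R^n$, and the vectors $c_i=(c_{i1},\dots,c_{ip})^T$ span $\mathcal R^p$.

The classical Fermat-Weber problem has $p=1$, $c_i=1$ and $g=0$. A normal cone in $g$ gives constrained location problems, and $p>1$ gives multifacility problems. Since $g$ need not be a gradient, (1) also includes monotone equilibrium problems with distance costs.

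With auxiliary variables $x_i$ and multipliers $\lambda_i$, problem (1) takes the separable form

$$\lambda_i\in a_i\partial\|x_i\|,\qquad 0\in g(y)+\sum_iB_i^T\lambda_i,\qquad x_i=B_iy-b_i. \tag{2}$$

Given block penalties $\beta_i>0$, the alternating directions method [6] passes from $(y,\lambda)$ to $(\tilde x,\tilde y,\tilde\lambda)$ by

$$\lambda_i-\beta_i(\tilde x_i-B_iy+b_i)\in a_i\partial\|\tilde x_i\|, \tag{3}$$

$$0\in g(\tilde y)+\sum_iB_i^T\big[\lambda_i-\beta_i(\tilde x_i-B_i\tilde y+b_i)\big], \tag{4}$$

$$\tilde\lambda_i=\lambda_i-\beta_i(\tilde x_i-B_i\tilde y+b_i). \tag{5}$$

Step (3) has a closed form. Step (4) is a *subproblem* of the following kind:

$$\text{given }\beta_i>0\text{ and }v,\quad\text{find }\tilde y\text{ with }\ v\in g(\tilde y)+\sum_i\beta_iB_i^TB_i\tilde y. \tag{6}$$

It has a unique solution. For $p=1$ it is an ordinary resolvent of $g$, and it is a Euclidean projection if $g$ is also a normal cone.

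Kontogiorgis and Meyer [10] proved convergence of the alternating directions method with eventually monotone penalty matrices. He, Wang and Yang [8] allowed changes in both directions, provided the relative changes are summable, and proposed a blockwise self-adaptive rule. In their Fermat-Weber experiments, the iteration numbers depend only weakly on $n$, $l$ and the initial penalties. Their theory gives convergence without a rate. This raises the question whether scalar block penalties can support a logarithmic iteration bound that is uniform over all instances, and whether such a bound survives when $g$ is a general monotone operator.

The results known to us do not give such a bound. The general dimension-free rate for (3)-(5) is sublinear [9]. The convergence theory for the adaptive rule in [12] also uses summable changes. The fast rates of Zaupa and Johansson [18] concern strongly convex quadratic programs after the active set has been identified. Ellipsoid methods [13, 14] are logarithmic in the accuracy, but their iteration numbers grow with the dimension.

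For $g=0$, there are interior point methods for sums of norms [17]. For $g=0$ and $p=1$, Cohen, Lee, Miller, Pachocki and Sidford [5] obtained a randomized algorithm with $O(ln\log^3(1/\varepsilon))$ operations. Global sublinear rates for Weiszfeld-type methods are given in [2], and a Weiszfeld-like method for a closed convex constraint is studied in [15].

We answer the question affirmatively for a method that adds a correction step to (3)-(4), in the prediction-correction style of [7]. It needs $O(p^6\log(2p/\varepsilon))$ subproblems, for every $n$, $l$ and $g$ (Theorem 2). The bound is not claimed for the uncorrected iteration. Section 5 shows that no such bound holds for (3)-(5) with fixed initial penalties and a prescribed summable bound on the changes.

The method rests on the following observation. The Hessian of $F$, where it exists, equals a matrix $\sum_i w_iB_i^TB_i$ minus a positive semi-definite matrix whose relative trace is $p$. For $p=1$ this is the "bad direction" phenomenon of [5]. Scalar penalties can therefore represent the curvature in all but $O(p)$ directions. We treat the remaining directions by ellipsoid cuts, and we add curvature inequalities to the ellipsoid much as balls are combined in geometric descent [4]. The exceptional directions change from one iteration to the next. The main new tool is a relative determinant that measures progress in both groups of directions and is unaffected by $n$.

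We write $\|v\|_M^2=v^TMv$ and $\log^+s=\max\{\log s,0\}$. For a positive vector $\pi\in\mathcal R^l$, let

$$A(\pi)=\sum_i\pi_ic_ic_i^T,\qquad T(\pi)=\sum_i\pi_iB_i^TB_i=A(\pi)\otimes I_n,\qquad |\pi|=\max_i\frac{\pi_i}{a_i}.$$

We put $T_0=T(a)$, $\|\cdot\|_0=\|\cdot\|_{T_0}$ and $\|\cdot\|_*=\|\cdot\|_{T_0^{-1}}$. Both norms are Euclidean when $p=1$ and $c_i=1$.

## 2. The Structure of the Method

We work under two assumptions.

**Assumption A.** A point $y^0$ and a number $R>0$ are given, and (1) has a solution $y^*$ with $\|y^*-y^0\|_0\le R$.

**Assumption B.** The subproblems (6) are solved exactly, and arithmetic is exact.

Remark 3 below removes the need to know $R$. For $\varepsilon\in(0,1)$, we call $(x,y,\lambda)$ an *$\varepsilon$-solution* if $\lambda_i\in a_i\partial\|x_i\|$ for all $i$ and, for some $\gamma\in g(y)$,

$$\Big(\sum_ia_i\|x_i-B_iy+b_i\|^2\Big)^{1/2}\le\varepsilon R,\qquad \Big\|\gamma+\sum_iB_i^T\lambda_i\Big\|_*\le\varepsilon. \tag{7}$$

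After dividing $x$, $y$ and $b_i$ by $R$ and replacing $g$ by $g(R\,\cdot)$, we may take $R=1$. We do so in the description and analysis of the method. Its constants are

$$K=4p,\quad \alpha=\frac1{2^{15}K^3},\quad \Lambda=\frac1{64K\alpha^2},\quad \kappa=\frac\varepsilon4,\quad \chi=\frac{6p}{\kappa^3},\quad \zeta=\frac{\kappa^2}\chi.$$

Note that $\Lambda\alpha=2^9K^2$. We also use the regularized operator $g_\kappa(y)=g(y)+\kappa T_0(y-y^0)$.

The state of the method consists of a point $y$, positive weights $\pi$, and vectors $\xi_1,\dots,\xi_K\in\mathcal R^{pn}$. With $A=A(\pi)$ and $T=T(\pi)$, it determines a positive definite matrix $M\preceq T$ through

$$M^{-1}=T^{-1}+\sum_{j=1}^K\xi_j\xi_j^T. \tag{8}$$

**Variable-penalty Prediction-Correction Method** (short **VPC**)

**Step 0.** Set $y=y^0$, $\pi=a/4$ and $\xi_j=0$ for all $j$.

**Step 1.** *Penalties.* For each $i$ compute

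$$s_i=B_iy-b_i,\quad \rho_i=(c_i^TA^{-1}c_i)^{1/2},\quad r_i=\max\{\|s_i\|,\kappa,\alpha\rho_i\},\quad q_i=\frac{s_i}{r_i},$$

and set

$$\sigma=\sum_ia_i\Big(\frac1{r_i}+2\kappa\Big)\rho_i^2,\qquad \beta_i=\sigma\pi_i. \tag{9}$$

**Step 2.** *Prediction.* Let $\tilde x_i=s_i$ if $r_i=\|s_i\|$, and $\tilde x_i=0$ otherwise. Find $\tilde y$ such that

$$0\in g_\kappa(\tilde y)+\sum_iB_i^T\big[a_iq_i+\beta_iB_i(\tilde y-y)\big]. \tag{10}$$

Put $d=T(y-\tilde y)$, $t=\|d\|_{T^{-1}}$ and $W=\|d\|_{M^{-1}}$.

**Step 3.** *Stopping test.* If $\sigma(t^2+\alpha^2)\le\zeta$, return $\tilde x$, $\tilde y$ and the multipliers $a_iq_i$.

**Step 4.** *Correction.* Choose unit vectors $u_i$ with $s_i=\|s_i\|u_i$, and compute

$$D_i=\rho_i+\sum_j\|B_i\xi_j\|,\qquad \omega_i=\frac{a_i}{4\sigma}\Big(\frac1{r_i+D_i}+\kappa\Big),$$

$$Q=\sum_i\omega_iB_i^T(I-u_iu_i^T)B_i,\qquad \tau=\sum_i\omega_i\rho_i^2.$$

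The two possible updates are

$$\hat M=M+\frac Q{16},\qquad \hat\pi=\pi+\frac\omega{16},\qquad y^+=y-\frac{\hat M^{-1}d}{32}, \tag{11}$$

$$\hat M=M+\frac{vv^T}K,\qquad \hat\pi=\pi,\qquad y^+=y-\frac{\hat M^{-1}v}{2K},\qquad\theta=1+\frac1{2K^2}. \tag{12}$$

Select one of them as follows.

- **(a)** If $W>8\alpha$ and $t>W/2$, use (11) and set $\theta=1-\alpha^2/8$.
- **(b)** If $W\le8\alpha$ and $\tau\ge4K\alpha^2$, use (11) and set $\theta=1+\alpha^2/8$.
- **(c)** If $W>8\alpha$ and $t\le W/2$, use (12) with $v=d/W$.
- **(d)** If $W\le8\alpha$ and $\tau<4K\alpha^2$, let $J=\{i:D_i\ge\Lambda r_i\}$. Choose $\xi\in\{\pm\xi_1,\dots,\pm\xi_K\}$ maximizing $\sum_{i\in J}a_i\|B_i\xi\|$, with a sign for which $\sum_{i\in J}a_iq_i^TB_i\xi\le0$. Choose unit vectors $e_i$ with $B_i\xi=\|B_i\xi\|e_i$. Use (12) with

$$v=\frac{\bar v}{\|\bar v\|_{M^{-1}}},\qquad \bar v=\sum_{i\in J}a_iB_i^T(e_i-q_i).$$

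**Step 5.** *Rescaling.* With $\hat T=T(\hat\pi)$, take a spectral decomposition

$$\hat T^{1/2}\hat M^{-1}\hat T^{1/2}=\sum_j\nu_jw_jw_j^T,\qquad \nu_1\ge\nu_2\ge\cdots.$$

Let $\bar\nu=\max\{1,\nu_K\}$, or $\bar\nu=1$ if $K>pn$. Set

$$\pi^+=\frac{\hat\pi}{\theta\bar\nu},\qquad \xi_j^+=\big(\theta\max\{\nu_j-\bar\nu,0\}\big)^{1/2}\,\hat T^{-1/2}w_j\quad(j\le K),$$

with $\xi_j^+=0$ for $j>pn$. Return to Step 1 with the state $(y^+,\pi^+,\xi^+)$.

**Remark 1.** Step 2 is exactly (3)-(4) for the operator $g_\kappa$, started from the multipliers $\lambda_i=a_iq_i+\beta_i(\tilde x_i-s_i)$. These multipliers are recomputed instead of being carried over by (5), so the predictor is also a forward-backward step (compare [16]). Inclusion (10) is one subproblem (6) for $g$, with penalties $\beta_i+\kappa a_i$.

**Remark 2.** Only Step 2 involves $g$. The other steps need polynomially many arithmetic operations and symmetric eigendecompositions of order at most $pn$. Section 5 reduces this work to linear size when $p=1$.

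## 3. Preliminary Estimates

Since $B_iT^{-1}B_i^T=\rho_i^2I$, formula (8) gives, for every $h$,

$$\|B_ih\|\le\rho_i\|h\|_T,\qquad \|B_ih\|\le D_i\|h\|_M. \tag{13}$$

The ellipsoids of the method will enclose the solution of a regularized problem. Consider the Huber function

$$\varphi(s)=\min_{r\ge\kappa}\frac12\Big(\frac{\|s\|^2}r+r\Big).$$

It is convex and satisfies $\varphi(s)\ge\|s\|$. The minimum is attained at $r=\max\{\|s\|,\kappa\}$, and $\nabla\varphi(s)=s/\max\{\|s\|,\kappa\}$. Let $z$ solve

$$0\in g_\kappa(z)+\sum_ia_iB_i^T\psi_i,\qquad \psi_i=\nabla\varphi(s_i'),\qquad s_i'=B_iz-b_i. \tag{14}$$

The sum of a maximal monotone operator and an everywhere defined continuous monotone map is maximal monotone, and a strongly monotone maximal monotone operator has exactly one zero [1]. Hence $z$ is well defined.

**Lemma 1.** *We have $\|z-y^0\|_0\le5/4$.*

*Proof.* Let $s_i^*=B_iy^*-b_i$, and let $a_iu_i^*$ be multipliers for $y^*$ in (2). Monotonicity of $g$ gives

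$$\kappa(z-y^0)^TT_0(z-y^*)\le\sum_ia_i(u_i^*-\psi_i)^T(s_i'-s_i^*).$$

Here $(u_i^*-\psi_i)^Ts_i^*\ge0$, and $(u_i^*-\psi_i)^Ts_i'\le\|s_i'\|-\psi_i^Ts_i'\le\kappa/4$. Thus $X=\|z-y^0\|_0$ satisfies $X^2-X\le1/4$, which implies $X\le5/4$. $\square$

The penalties may rise and fall, but they stay in a range that is polynomial in $p/\varepsilon$.

**Lemma 2.** *In every iteration, $a_i/\chi\le\beta_i\le\chi a_i$. Consequently $\chi^{-1}T_0\preceq\sigma T\preceq\chi T_0$.*

*Proof.* Put $\Gamma=2/\kappa^2$. The positive vectors satisfying

$$\max_i\frac{\pi_i}{a_i}\le\Gamma\min_i\frac{\pi_i}{a_i}$$

form a convex cone. It contains $a$, and it contains every $\omega$ because $\kappa\le(r_i+D_i)^{-1}+\kappa\le2/\kappa$. It therefore contains all weight vectors generated by the method.

Let $m=\min_i\pi_i/a_i$. Then $mA(a)\preceq A\preceq\Gamma mA(a)$, so

$$\frac p{\Gamma m}\le\sum_ia_i\rho_i^2=\operatorname{tr}\big(A^{-1}A(a)\big)\le\frac pm.$$

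Since $2\kappa\le1/r_i+2\kappa\le3/\kappa$, formula (9) gives $p\kappa^3\le\beta_i/a_i\le6p/\kappa^3$. $\square$

We next determine what one prediction reveals about $z$. Define

$$E_i(s)=\varphi(s)-q_i^Ts-\frac\kappa2(1-\|q_i\|^2),\qquad E=\sum_ia_iE_i(s_i').$$

Completing the square shows that

$$E_i(s)=\min_{r\ge\kappa}\Big\{\frac{\|s-rq_i\|^2}{2r}+\frac{r-\kappa}2(1-\|q_i\|^2)\Big\}\ge0. \tag{15}$$

**Lemma 3.** *Let $h=z-y$. Then*

$$\sigma d^T(z-\tilde y)+\kappa\|z-\tilde y\|_0^2\le\frac\sigma2(t^2+\alpha^2), \tag{16}$$

$$d^Th+\frac1\sigma\Big(E+\frac\kappa2\|h\|_0^2\Big)\le\frac{\alpha^2-t^2}2. \tag{17}$$

*If $\|h\|_M\le1$, then also*

$$d^Th+2h^TQh\le\frac{\alpha^2-t^2}2. \tag{18}$$

*Proof.* Put $\tilde s_i=B_i\tilde y-b_i$. By (10), $\sigma d-\sum_ia_iB_i^Tq_i\in g_\kappa(\tilde y)$. Comparing with (14) and using strong monotonicity, we obtain

$$\sigma d^T(z-\tilde y)+\kappa\|z-\tilde y\|_0^2+\sum_ia_i(q_i-\psi_i)^T(\tilde s_i-s_i')\le0.$$

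Convexity of $\varphi$ gives

$$(q_i-\psi_i)^T(\tilde s_i-s_i')\ge E_i(s_i')-E_i(\tilde s_i).$$

To bound $E_i(\tilde s_i)$, take $r=r_i$ in (15). The first term is at most $\rho_i^2t^2/(2r_i)$ by (13). The second term vanishes if $r_i=\|s_i\|$ or $r_i=\kappa$. Otherwise $r_i=\alpha\rho_i$, and this term is at most $r_i/2=\alpha^2\rho_i^2/(2r_i)$. Therefore

$$\sigma d^T(z-\tilde y)+\kappa\|z-\tilde y\|_0^2+E\le\frac{t^2+\alpha^2}2\sum_i\frac{a_i\rho_i^2}{r_i}. \tag{19}$$

This implies (16). Moreover, $d^T(z-\tilde y)=d^Th+t^2$, and

$$\|z-\tilde y\|_0^2\ge\tfrac12\|h\|_0^2-\|y-\tilde y\|_0^2\ge\tfrac12\|h\|_0^2-t^2\sum_ia_i\rho_i^2.$$

Inserting both relations into (19) and using (9) proves (17).

Now let $\|h\|_M\le1$. For $s=s_i'$, the minimum in (15) is attained at $r'=\max\{\|s_i'\|,\kappa\}$, and $r'\le r_i+D_i$ by (13). Both $s_i$ and $q_i$ are multiples of $u_i$, so

$$E_i(s_i')\ge\frac{\|s_i'-r'q_i\|^2}{2r'}\ge\frac{\|(I-u_iu_i^T)B_ih\|^2}{2(r_i+D_i)}.$$

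Together with $\|h\|_0^2\ge\sum_ia_i\|(I-u_iu_i^T)B_ih\|^2$, this yields $E+\frac\kappa2\|h\|_0^2\ge2\sigma h^TQh$. Hence (18) follows from (17). $\square$

The last lemma says that the vector in (12) defines an almost central cut across a long direction of the ellipsoid.

**Lemma 4.** *In cases (c) and (d), $v$ is well defined, $\|v\|_{M^{-1}}=1$ and $\|v\|_{T^{-1}}\le1/2$. If $h=z-y$ satisfies $\|h\|_M\le1$, then $v^Th\le1/(8K)$.*

*Proof.* In case (c), $\|v\|_{T^{-1}}=t/W\le1/2$. By (17), $v^Th\le\alpha^2/(2W)\le\alpha/16\le1/(8K)$.

Consider case (d), where $\tau<4K\alpha^2=1/(16\Lambda)$. For $i\notin J$ we have $r_i+D_i\le2\Lambda r_i$. Hence

$$\sigma-\sum_{i\in J}\frac{a_i\rho_i^2}{r_i}\le2\Lambda\sum_ia_i\Big(\frac1{r_i+D_i}+\kappa\Big)\rho_i^2=8\Lambda\sigma\tau<\frac\sigma2.$$

Let $S=\sum_{i\in J}a_ir_i$. Since $\rho_i\le r_i/\alpha$, we conclude that

$$0<\sigma\le2S/\alpha^2. \tag{20}$$

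For $i\in J$ we have $\sum_j\|B_i\xi_j\|=D_i-\rho_i\ge\Lambda r_i/2$. By (8) and the choice of $\xi$,

$$\|\bar v\|_{M^{-1}}\ge\bar v^T\xi\ge\sum_{i\in J}a_i\|B_i\xi\|\ge\frac{\Lambda S}{2K}=\frac{2^8KS}\alpha. \tag{21}$$

On the other hand, $\|\bar v\|_{T^{-1}}\le2\sum_{i\in J}a_i\rho_i\le2S/\alpha$. This proves the assertions about the norms.

Finally let $\|h\|_M\le1$. From (17), (20) and $W\le8\alpha$,

$$E\le\sigma\big(W+\alpha^2/2\big)\le S(16/\alpha+1).$$

Also, for $i\in J$,

$$E_i(s_i')\ge(e_i-q_i)^T(s_i+B_ih)-\frac\kappa2\ge(e_i-q_i)^TB_ih-3r_i.$$

All the $E_i$ are non-negative, so $\bar v^Th\le E+3S\le20S/\alpha$. With (21), this gives $v^Th\le20/(2^8K)\le1/(8K)$. $\square$

## 4. The Main Theorem and Its Proof

Put $\delta=\kappa\zeta/2=\kappa^6/(12p)$. We shall show that the method maintains

$$\|z-y\|_M^2+\delta|\pi|\le1. \tag{22}$$

This inequality keeps $z$ in the ellipsoid and also bounds the weights from above.

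For positive weights $\pi$ and any positive definite $M$, let $\nu_j$ be the eigenvalues of $T(\pi)M^{-1}$, and define

$$\Phi(\pi,M)=\sum_j\log^+\nu_j-4\log\det A(\pi). \tag{23}$$

When $M\preceq T(\pi)$, the first term equals $\log\det(T(\pi)M^{-1})$. Dividing both $\pi$ and $M$ by $\theta$ adds $K\log\theta$ to $\Phi$. For the usual volume potential $-\log\det M$, the corresponding change is $pn\log\theta$. This difference is what removes $n$ from the iteration bound.

**Theorem 1.** *Suppose that the current state satisfies (22) and that the method does not stop in Step 3. Then the next state satisfies (22), and*

$$\Phi(\pi^+,M^+)\le\Phi(\pi,M)-\frac{K\alpha^2}8. \tag{24}$$

*Proof.* We first examine Step 5. By construction,

$$(M^+)^{-1}=\theta\,\hat T^{-1/2}\Big(\sum_j\max\{\nu_j,\bar\nu\}\,w_jw_j^T\Big)\hat T^{-1/2}.$$

Hence $M^+\preceq\hat M/\theta$ and $|\pi^+|\le|\hat\pi|/\theta$. The next state therefore satisfies (22) provided that

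$$\|z-y^+\|_{\hat M}^2+\delta|\hat\pi|\le\theta. \tag{25}$$

The eigenvalues of $T(\pi^+)(M^+)^{-1}$ are $\max\{\nu_j/\bar\nu,1\}$. If $\bar\nu>1$, then at least $K$ of the $\nu_j$ are not smaller than $\bar\nu$. In all cases, therefore,

$$\sum_j\log^+(\nu_j/\bar\nu)+K\log\bar\nu\le\sum_j\log^+\nu_j.$$

Using $\log\theta\le\theta-1$, we obtain

$$\Phi(\pi^+,M^+)\le\Phi(\hat\pi,\hat M)+K(\theta-1). \tag{26}$$

It remains to prove (25) and to estimate $\Phi(\hat\pi,\hat M)$. Write $h=z-y$.

*Cases (a) and (b).* We have $|\omega|\le1/(2\kappa\sigma)$. Since the stopping test has failed,

$$\delta|\omega|\le\frac\zeta{4\sigma}\le\frac{t^2+\alpha^2}4.$$

Together with (18), this gives

$$h^TQh+d^Th+\delta|\omega|\le\alpha^2-\frac{t^2}4. \tag{27}$$

Expanding the square and using $\hat M\succeq M$, we find

$$\begin{aligned}\|z-y^+\|_{\hat M}^2+\delta|\hat\pi|&\le\|h\|_M^2+\delta|\pi|+\frac{h^TQh+d^Th+\delta|\omega|}{16}+\frac{W^2}{1024}\\&\le1+\frac{\alpha^2}{16}-\frac{t^2}{64}+\frac{W^2}{1024}.\end{aligned}$$

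In case (a), the last expression is at most $1+\alpha^2/16-3W^2/1024\le1-\alpha^2/8$. In case (b), it is at most $1+\alpha^2/8$. This proves (25).

For the potential, put $Q'=Q/16$ and

$$P=T(\omega)-Q=\sum_i\omega_iB_i^Tu_iu_i^TB_i\succeq0.$$

Then $\hat T=T+Q'+P/16\succeq\hat M$, and

$$\operatorname{tr}(T^{-1}P)=\operatorname{tr}\big(A^{-1}A(\omega)\big)=\tau. \tag{28}$$

Since $M^{-1}\succeq T^{-1}$,

$$\frac{\det(M+Q')}{\det M}=\det\big(I+Q'^{1/2}M^{-1}Q'^{1/2}\big)\ge\frac{\det(T+Q')}{\det T}.$$

Concavity of $\log\det$ and (28) give

$$\log\det\hat T-\log\det(T+Q')\le\frac1{16}\operatorname{tr}\big((T+Q')^{-1}P\big)\le\frac\tau{16}.$$

These two estimates show that the first term of (23) increases by at most $\tau/16$. By (28) again,

$$\log\det A(\hat\pi)-\log\det A\ge\log\Big(1+\frac\tau{16}\Big)\ge\frac\tau{32},$$

where we used $\tau\le1/4$, which follows from the definitions of $\omega$ and $\sigma$. Consequently

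$$\Phi(\hat\pi,\hat M)\le\Phi(\pi,M)-\frac\tau{16}.$$

In case (a), (26) now gives (24) at once. In case (b), it gives (24) because $\tau/16\ge K\alpha^2/4$.

*Cases (c) and (d).* By Lemma 4, $-1\le v^Th\le1/(8K)$. Thus $(v^Th)^2+v^Th\le1/(4K)$, and

$$\|z-y^+\|_{\hat M}^2\le\|h\|_M^2+\frac{(v^Th)^2+v^Th}K+\frac1{4K^2}\le\|h\|_M^2+\frac1{2K^2}.$$

This proves (25).

Next, $\det\hat M=(1+1/K)\det M$. Since $\hat M\preceq T+vv^T/K$, at most one eigenvalue of $T^{-1}\hat M$ exceeds one. By Lemma 4, that eigenvalue is at most $1+1/(4K)$. The identity $\log^+\nu=\log\nu+\log^+(1/\nu)$ therefore yields

$$\Phi(\hat\pi,\hat M)\le\Phi(\pi,M)-\log\Big(1+\frac1K\Big)+\frac1{4K}.$$

By (26) and $K\ge4$, the total change of $\Phi$ is at most

$$-\frac1K+\frac1{2K^2}+\frac1{4K}+\frac1{2K}\le-\frac1{8K}\le-\frac{K\alpha^2}8.$$

The proof is complete. $\square$

We can now establish the complexity bound.

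**Theorem 2.** *Let Assumptions A and B hold for problem (1), and let $\varepsilon\in(0,1)$. The VPC method stops after at most*

$$1+2^{45}p^6\log\big(48p\,(4/\varepsilon)^6\big)=O\big(p^6\log(2p/\varepsilon)\big) \tag{29}$$

*iterations, each of which solves one subproblem (6). Its output is an $\varepsilon$-solution with $\|\tilde y-y^0\|_0\le3R$.*

*Proof.* Initially $M=T_0/4$ and $|\pi|=1/4$. Hence (22) holds by Lemma 1, and $\Phi=-4\log\det(A(a)/4)$.

By Theorem 1, (22) holds throughout the run. In particular $A(\pi)\preceq A(a)/\delta$, so

$$\Phi(\pi,M)\ge-4\log\det\big(A(a)/\delta\big).$$

The total decrease of $\Phi$ is therefore at most $K\log(4/\delta)$. By (24), there are at most $8\alpha^{-2}\log(4/\delta)$ corrections. This is (29).

At termination $\sigma(t^2+\alpha^2)\le\zeta=\kappa^2/\chi$. Lemma 2 and (9) give

$$\|y-\tilde y\|_0\le\kappa,\qquad\|\sigma d\|_*\le\kappa,\qquad\alpha^2\sum_ia_i\rho_i^2\le\frac\zeta{2\kappa}\le\kappa^2.$$

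Since $\|\tilde x_i-s_i\|\le\kappa+\alpha\rho_i$, the first residual in (7) is at most $3\kappa\le\varepsilon$.

By (16), the number $X=\|z-\tilde y\|_0$ satisfies $X^2\le X+\zeta/(2\kappa)\le X+1/4$. Thus $X\le5/4$, and Lemma 1 gives $\|\tilde y-y^0\|_0\le5/2$. By (10),

$$\gamma:=\sigma d-\sum_ia_iB_i^Tq_i-\kappa T_0(\tilde y-y^0)\in g(\tilde y).$$

For this $\gamma$, the second residual in (7) is at most $\kappa+5\kappa/2\le\varepsilon$. Finally, $q_i\in\partial\|\tilde x_i\|$ by Step 2. $\square$

**Remark 3.** The radius $R$ need not be known. Suppose that (1) has a solution $y^*$, and that the two residuals in (7) are to be at most $\varepsilon'>0$ and $\varepsilon$, respectively. For $j=0,1,\dots$, run the method with

$$\varepsilon_j=\big(\varepsilon/(2p)\big)^{2^j},\qquad R_j=\varepsilon'/\varepsilon_j.$$

Every step is well defined even if $R_j$ is too small. Abandon a run if it exceeds (29), and accept its output if the residuals, which are computable, meet the tolerances. Acceptance is certain once $R_j\ge\|y^*-y^0\|_0$. Summing a geometric series gives

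$$O\Big(p^6\log\Big(\frac{2p}\varepsilon+\frac{\|y^*-y^0\|_0}{\varepsilon'}\Big)\Big)$$

subproblems in total. No initial penalty has to be supplied.

## 5. Constrained Fermat-Weber Problems and Lower Bounds

If $g=\partial G$ for a closed proper convex function $G$, then (7) also bounds the objective error. Indeed,

$$a_i\|B_iy-b_i\|\le\lambda_i^T(B_iy-b_i)+2a_i\|x_i-B_iy+b_i\|,$$

while $a_i\|B_iy^*-b_i\|\ge\lambda_i^T(B_iy^*-b_i)$ and $G(y)-G(y^*)\le\gamma^T(y-y^*)$. The output of Theorem 2 therefore satisfies

$$(F+G)(\tilde y)-(F+G)(y^*)\le\varepsilon\|\tilde y-y^*\|_0+2\varepsilon R\le6\varepsilon R. \tag{30}$$

For one facility, the correction can be made as cheap as an ordinary alternating directions iteration, up to a constant factor. We use the two-row case of Liberty's Frequent Directions sketch [11]. In the next theorem, a square root or a symmetric eigendecomposition of order at most five counts as one operation.

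**Theorem 3.** *For $p=1$, the VPC method can be modified so that Theorem 2 remains valid and each iteration takes $O(ln)$ operations besides its subproblem.*

*In particular, let $\mathcal Y\subset\mathcal R^n$ be nonempty, closed and convex, let $F(y)=\sum_ia_i\|y-b_i\|$, and let $\varepsilon\in(0,1)$. A point $y\in\mathcal Y$ with*

$$F(y)\le(1+\varepsilon)\min_{\mathcal Y}F$$

*can be found deterministically with $O(\log(2/\varepsilon))$ exact Euclidean projections onto $\mathcal Y$ and $O(ln\log(2/\varepsilon))$ further exact operations.*

*Proof.* For $p=1$ we can write $Q=N(I-\bar P)$, where

$$N=\sum_i\omega_ic_i^2,\qquad \bar P=\sum_i\varpi_iu_iu_i^T,\qquad \varpi_i=\omega_ic_i^2/N.$$

Start with $Z=0$ and $\mu=0$, and process $i=1,\dots,l$ as follows. The matrix $Z+\varpi_iu_iu_i^T$ has rank at most two. Let $\mu_1\ge\mu_2$ be its two largest eigenvalues, with $\mu_2=0$ if $n=1$, and let $u$ be a unit eigenvector for $\mu_1$. Replace $Z$ by $(\mu_1-\mu_2)uu^T$ and add $\mu_2$ to $\mu$.

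Each step costs $O(n)$ operations. It discards a matrix that is at most $\mu_2I$ and has trace $2\mu_2$. At the end, $\mu\le1/2$ and $\bar P\preceq(1-2\mu)uu^T+\mu I$. Hence

$$I-\bar P\succeq(1-\mu)(I-uu^T)\succeq\tfrac12(I-uu^T).$$

In (11), use $N(I-uu^T)$ in place of $Q$. This matrix is at most $2Q$, so (27) still follows from (18). It has the same form as $Q$, with every $u_i$ equal to $u$, so (28) also remains true. The proofs of Theorems 1 and 2 are otherwise unchanged. Both $M$ and $\hat M$ now differ from a multiple of the identity by a matrix of rank at most five, which gives the cost $O(ln)$.

For the second assertion, let $g$ be the normal cone of $\mathcal Y$, so that (6) is a projection. A minimizer $y^*$ exists. Let $y^0$ be the projection of $\bar b=\sum_ia_ib_i$ onto $\mathcal Y$. Then

$$\|y^0-y^*\|\le\|\bar b-y^*\|\le F(y^*)\le F(y^0)\le2F(y^*).$$

If $F(y^0)=0$, return $y^0$. Otherwise Assumption A holds with $R=F(y^0)$. Run the method with accuracy $\varepsilon/12$ and apply (30). $\square$

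The logarithmic dependence on $\varepsilon$ cannot be improved uniformly in $l$.

**Theorem 4.** *Let $n=p=1$, $c_i=1$, $y^0=0$, $R=1$ and $\varepsilon\in(0,1)$. Consider a deterministic method that knows the $a_i$ and $b_i$ and accesses $g$ only through subproblems (6). If it finds an $\varepsilon$-solution with at most $k$ subproblems on every instance satisfying Assumption A, then*

$$k\ge\tfrac12\log_{10}(1/\varepsilon)-2.$$

*This remains true if $g$ is known to be piecewise linear with slopes in $[1/8,8]$.*

*Proof.* Give the square $\Sigma_0=[0,1]^2$ the three children

$$[0.1,0.2]^2,\qquad[0.2,0.3]\times[0.7,0.8],\qquad[0.8,0.9]^2,$$

and repeat this construction in each child by scaling. No line meets all three children of a square. Indeed, on a line meeting the first and third children of $\Sigma_0$, the two coordinates differ by at most $0.1$ over the interval $[0.2,0.8]$. On the second child they differ by at least $0.4$.

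Let $(b_i,m_i)$, $i=1,\dots,l=3^{k+1}$, be the centers of the squares of generation $k+1$. They can be ordered so that both coordinates increase strictly. Choose numbers

$$-1=h_0<m_1<h_1<\dots<m_l<h_l=1,$$

and put $a_i=(h_i-h_{i-1})/2$. Then $\sum_ia_i=1$ and $m_i\in[h_{i-1},h_i]=\partial F(b_i)$.

Each chain $\Sigma_0\supset\dots\supset\Sigma_{k+1}$ of successive children defines an operator $g$ as follows. The graph of $-g$ is the polygon through the upper left corners of $\Sigma_0,\dots,\Sigma_{k+1}$ and then the lower right corners of $\Sigma_{k+1},\dots,\Sigma_0$, extended at both ends with slope $-1$. The slopes of $g$ belong to $\{1/8,1,8\}$. The polygon passes through the center of $\Sigma_{k+1}$, so the abscissa of this center is the unique solution $y^*$.

A subproblem (6) returns the intersection of this polygon with a line of positive slope. At the $j$-th query, choose for $\Sigma_j$ a child of $\Sigma_{j-1}$ that the line misses. The polygon outside $\Sigma_j$ is now determined, so the answer does not depend on later choices. After $k$ queries, the method returns the same point $y$ whether $\Sigma_{k+1}$ is the first or the third child of $\Sigma_k$. The two corresponding solutions differ by $0.7\cdot10^{-k}$.

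For any $\varepsilon$-solution, monotonicity of $\partial|\cdot|$ and (7) give $\sum_i(\lambda_i-\lambda_i^*)(y-y^*)\ge-2\varepsilon$. Therefore

$$\tfrac18|y-y^*|^2\le\big(g(y)-g(y^*)\big)(y-y^*)\le\varepsilon|y-y^*|+2\varepsilon,$$

and so $|y-y^*|\le12\sqrt\varepsilon$. It follows that $0.7\cdot10^{-k}\le24\sqrt\varepsilon$, which proves the theorem. $\square$

**Remark 4.** The uncorrected iteration (3)-(5) has no uniform logarithmic bound if its penalties stay above a fixed number $\underline\beta>0$. Such a lower bound follows from the summability condition of [8] once the initial penalties and the summable sequence are fixed.

To see this, take $n=p=1$, $c_i=1$, $g=0$, $(b_1,b_2)=(0,1)$ and $(a_1,a_2)=(\frac12+\varepsilon,\frac12-\varepsilon)$, where $\varepsilon<\min\{1/4,\underline\beta/8\}$. Start from $y^0=R=1/2$ and $\lambda^0=(a_1,-a_2)$. By induction, as long as $y\ge1/4$ we have $\lambda_1\ge a_1-2\varepsilon$ and $\lambda_2\le-a_2$, and the subgradients in (3) are $a_1$ and $-a_2$. Each iteration then decreases $y$ by $2\varepsilon/(\beta_1+\beta_2)\le\varepsilon/\underline\beta$. No $\varepsilon$-solution has $y\ge1/4$, because that would force $x_1>0$ and $\lambda_1+\lambda_2\ge2\varepsilon$. Hence at least $\underline\beta/(4\varepsilon)$ iterations are needed.

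**Conclusion.** Self-adaptive scalar block penalties, combined with an ellipsoidal correction, solve every solvable variational inequality (1) with a number of exact subproblems that is logarithmic in the scaled accuracy and polynomial in the number of facilities. The dimension, the number of distances and the conditioning of $g$ do not enter the bound. The constant in (29) comes from fixed, conservative step sizes, and we make no claim of practical efficiency for them. The best dependence on $p$ remains open, as does the question whether a penalty rule alone, without correction, can achieve such a bound for general $g$.

## References

[1] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[2] A. Beck and S. Sabach, Weiszfeld's method: old and new results, *JOTA*, **164** (2015), 1-40.

[3] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, Distributed optimization and statistical learning via the alternating direction method of multipliers, *Foundations and Trends in Machine Learning*, **3** (2011), 1-122.

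[4] S. Bubeck, Y.T. Lee and M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187, 2015.

[5] M.B. Cohen, Y.T. Lee, G. Miller, J. Pachocki and A. Sidford, Geometric median in nearly linear time, *Proc. 48th ACM STOC*, 2016; arXiv:1606.05225.

[6] D. Gabay and B. Mercier, A dual algorithm for the solution of nonlinear variational problems via finite element approximation, *Computers and Mathematics with Applications*, **2** (1976), 17-40.

[7] B.S. He, L.Z. Liao and M.J. Qian, Alternating projection based prediction-correction methods for structured variational inequalities, *J. Comput. Math.*, **24** (2006), 693-710.

[8] B.S. He, S.L. Wang and H. Yang, A modified variable-penalty alternating directions method for monotone variational inequalities, *J. Comput. Math.*, **21** (2003), 495-504.

[9] B.S. He and X.M. Yuan, On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method, *SIAM J. Numer. Anal.*, **50** (2012), 700-709.

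[10] S. Kontogiorgis and R.R. Meyer, A variable-penalty alternating directions method for convex optimization, *Mathematical Programming*, **83** (1998), 29-53.

[11] E. Liberty, Simple and deterministic matrix sketching, *Proc. 19th ACM SIGKDD*, 2013, 581-588.

[12] D.A. Lorenz and Q. Tran-Dinh, Non-stationary Douglas-Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence, arXiv:1801.03765, 2018.

[13] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, *Mathematics of Operations Research*, **10** (1985), 515-522.

[14] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] G.A. Torres, A Weiszfeld-like algorithm for a Weber location problem constrained to a closed and convex set, arXiv:1204.1087, 2012.

[16] P. Tseng, Applications of a splitting algorithm to decomposition in convex programming and variational inequalities, *SIAM J. Control Optim.*, **29** (1991), 119-138.

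[17] G. Xue and Y. Ye, An efficient algorithm for minimizing a sum of Euclidean norms with applications, *SIAM J. Optim.*, **7** (1997), 1017-1036.

[18] A. Zaupa and M. Johansson, Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation, arXiv:2612.18827, 2026.
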